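# The Price of a Surrogate Objective: Nearly Tight Limits on Batch Policy Search with Scores That Ignore the Feasible Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We present limits on how much *surrogate objective policy search* (SOPS) can be improved by changing its estimator. They apply to every estimator that scores policies without seeing the feasible set, including the one used by magical policy search. We construct a family of MDPs with horizon $L$, known to the learner, on which every such estimator needs $\Omega(2^L)$ uniformly random episodes, while an algorithm that inspects the feasible set finds an optimal policy with probability $1-\delta$ from $O(\log(1/\delta))$ episodes. On a second family, with $N$ candidate policies, SOPS loses a factor of $\Omega(\sqrt N)$ in worst-case regret, even given exponentially many episodes. Our main result shows that this factor is tight up to $O(\log^{3/2}N)$. Whenever returns lie in $[0,1]$ and every feasible set in a collection $\mathcal C$ can be searched with expected regret $\epsilon$, one randomized surrogate achieves $O(\epsilon\sqrt N\log^{3/2}N)$ on all of them, using $O(\epsilon^{-1}\log(2|\mathcal C|/\epsilon))$ times as much data. This surrogate need not be efficiently computable.

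## 1. Introduction

We study batch policy search for episodic *Markov decision processes* (MDPs) and *partially observable Markov decision processes* (POMDPs). A common design uses historical data to give every policy a score, and then returns the feasible policy with the highest score. Thomas and Brunskill (2016b) call this design SOPS. Their algorithm, *magical policy search* (MPS), uses a score that incorporates prior knowledge about the environment, and their experiments show that a better score can save a great deal of data.

This raises the question of how far better scores can go. If the estimator made the best possible use of the data and the prior knowledge, would SOPS be as good as any other algorithm?

In this paper we show that it would not, and we determine the size of the gap: **1)** SOPS can require a number of episodes exponential in the horizon where a constant number suffices, **2)** with $N$ candidate policies, its worst-case regret can be $\Omega(\sqrt N)$ times larger than necessary, and **3)** given a bounded factor of additional data, some surrogate loses no more than $O(\sqrt N\log^{3/2}N)$. More generally, if feasible sets contain at most $\kappa$ policies, the factor is $\min\{\kappa,\sqrt N\}$ up to logarithms. The lower bounds use constructed families of environments. Their only restriction on the score is that it is computed without looking at which policies are feasible.

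## 2. Notation and Problem Statement

Let $X$ be a set of $N$ candidate policies. Prior knowledge is a set $\mathcal M$ of MDPs or POMDPs that contains the true environment $M$. Returns lie in $[0,1]$, and $v(\pi)$ is the expected return of $\pi$ in $M$. The historical data $D$ consist of $n$ independent episodes from a known behavior policy. The *feasible set* $\Pi$ belongs to a known collection $\mathcal C$ of nonempty subsets of $X$.

The *regret* of $\pi\in\Pi$ is $\max_\Pi v-v(\pi)$. A *lottery* $q$ is a distribution on $\Pi$, and its regret is
$$\operatorname{reg}_v(q,\Pi):=\max_\Pi v-\sum_{\pi\in\Pi}q(\pi)v(\pi).$$
We judge a method by its expected regret in the worst case over $M\in\mathcal M$ and $\Pi\in\mathcal C$.

## 3. Background: Surrogate Objectives

SOPS returns a member of $\arg\max_{\pi\in\Pi}\hat v(\pi|D)-\lambda c(\pi)$, where $\hat v$ is an off-policy estimator and $c$ is a regularizer. Levine and Koltun (2013) use weighted importance sampling for $\hat v$. MPS uses $\lambda=0$ and the MAGIC estimator, which blends importance sampling with an approximate model (Thomas and Brunskill, 2016a). Later work uses pessimistic scores (Gabbianelli et al., 2023; Sakhi et al., 2024; Ryu et al., 2025), which may be tuned using $|\Pi|$.

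We call any score of this kind a *surrogate*. It may depend arbitrarily on $D$, $X$, $\mathcal M$ and $\mathcal C$, and it need not approximate $v$. All of the hard feasible sets in each of our lower bounds have the same size, so knowing $|\Pi|$ does not help. Some restriction is necessary, since a score that can inspect $\Pi$ can imitate any algorithm.

## 4. Background: Selection and Ranking

The closest results suggest that little is lost by using a surrogate. Xiao et al. (2021) show that confidence-adjusted index rules are minimax optimal, up to logarithms, for unstructured finite-armed bandits. Liu et al. (2026) show that selecting a policy is as hard as evaluating one in the worst case. They note that selection can be easier on particular instances, such as when all candidates have equal value, but on those instances every surrogate succeeds. Our examples separate selection from every surrogate, whether or not it evaluates accurately.

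Decision theorists have long known that minimax regret choices need not follow a single ranking (Chernoff, 1954). Lu and Boutilier (2010) treat a ranking as a rule for choosing from an unknown set of available candidates. Jia et al. (2005) find a square-root cost for committing to a solution in advance in a different problem, universal set cover. We are not aware of earlier bounds in terms of $N$ on the regret lost by committing to a ranking.

Our upper bound borrows tools from low-diameter decompositions: exponentially distributed cuts (Bartal, 1996), a random order of centers (Călinescu et al., 2001), and cutting off the smaller side in a directed graph (Bernstein et al., 2022; see also Bringmann et al., 2025). These methods handle constraints between pairs of points. A lottery constrains only an average over many points, any one of which may be bad, and this is the source of the factor $\sqrt N$.

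## 5. A Nearly Optimal Surrogate

Suppose that some algorithm has proposed a lottery $q_\Pi$ for every $\Pi\in\mathcal C$. We merge these lotteries into one random ranking of $X$.

Call a function on $X$ *plausible* if it gives every proposed lottery small regret. We maintain an ordered list of blocks of policies, and split blocks at random thresholds of plausible functions. Splitting until all values within a block are close would fail: it could leave one bad policy from a widely spread lottery ahead of all the others. We therefore stop when each plausible function has only a few low outliers in each block.

Next we visit the policies of each block in random order, and place each one together with policies that cannot be much worse. A feasible set with a widely spread lottery is then unlikely to be reached first through an outlier. Lotteries concentrated on a few policies usually survive this step, and a final round of splitting handles them.

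## 6. Theoretical Analysis

Appendix A contains the formal statements and proofs, which we summarize here. Let $\kappa$ be the largest size of a feasible set, and let
$$\Gamma:=\min\{\sqrt N\ln^{3/2}N,\ \kappa\ln N+\ln^3N\}.$$
Theorem 3 shows that, for every $v$, the highest-ranked policy in each $\Pi\in\mathcal C$ has expected regret at most $O(\Gamma)$ times the largest regret of the proposed lotteries.

Corollary 1 gives the consequences for policy search. If each lottery has regret at most $\epsilon$ except with probability $\beta$, then SOPS can achieve expected regret
$$O(\Gamma\epsilon)+|\mathcal C|\beta \tag{1}$$
from the same data. If we know only that the expected regrets are at most $\epsilon$, then repeating the algorithm on fresh data removes the second term.

## 7. Two Hard Problems for SOPS

Neither term in (1) can be substantially improved. Both of our examples are finite, deterministic MDPs with two actions and a uniformly random behavior policy. MPS therefore converges to a globally optimal policy in both, and the issue is how much data this takes.

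In the first example (Theorem 1), the possible reward functions form an error-correcting code. A large feasible set either contains many rewarding policies, so that one soon appears in the data, or narrows the environment down to at most 32 possibilities. A surrogate cannot use this information and needs $\Omega(2^L)$ episodes. The example also shows that $|\mathcal C|$ in (1) cannot be replaced by $|\mathcal C|^{o(1)}$.

In the second example (Theorem 2), the policies form a grid with one bad policy in each column. Each feasible set contains a full column and one policy from every other column. A random policy from the full column is nearly optimal, but a surrogate does not know which column is full. This costs a factor of $\Omega(\min\{\kappa,\sqrt N\})$ in regret. Tuning helps only slowly: if an oracle picks the best of $h$ surrogates, such as $h$ values of $\lambda$, the factor can still be $\Omega(\sqrt{N/h})$.

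## 8. Conclusion

We have shown that no estimator that ignores the feasible set makes SOPS optimal for all forms of prior knowledge, and we have determined its worst-case loss in regret up to logarithmic factors. Avoiding this loss requires using the contents of the feasible set when comparing policies.

We do not know whether the logarithms in $\Gamma$, or the factor $1/\epsilon$ in the additional data, are necessary. Our upper bound also compares against the largest regret over $\mathcal C$. Whether one surrogate can come within the same factor of each feasible set's own optimal regret remains open.

## Appendix A. Theoretical Results

We give definitions in §A.1 and prove the lower bounds in §A.2. In §A.3 we analyze a splitting procedure, which we use in §A.4 to prove the main result.

### A.1 Definitions

**Definition 1 (Surrogate).** *A surrogate is a possibly randomized map from $D$ to a vector of scores in $\mathbb R^X$ and an order for breaking ties. Neither may depend on $\Pi$.*

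A surrogate thus produces a ranking of $X$, and SOPS returns the first member of $\Pi$ in it. This includes uniformly random tie-breaking, any regularizer $c(\pi)$, and any approximate model that is fixed in advance or built from $D$.

**Definition 2 (Tree MDP).** *The tree MDP with reward function $r:\{0,1\}^L\to[0,1]$ has two actions, and its state is the sequence of actions taken so far. An episode ends after $L$ actions $x\in\{0,1\}^L$, with return $r(x)$.*

We identify $x$ with the policy that takes these actions, so that $v(x)=r(x)$. In tree MDPs the behavior policy is uniformly random. Each episode therefore reveals $(x,r(x))$ for a uniform $x$.

### A.2 Lower Bounds

**Theorem 1 (Cost in data).** *Let $X=\{0,1\}^L$ and $N=2^L$, and let $d$ be an integer with $8\le d\le N/6000$. There is a set $\mathcal M$ of $2^d$ tree MDPs with the following properties.*

**(a)** *One deterministic algorithm returns an optimal policy of $\Pi$ with probability at least $1-32(15/16)^n$, for every $M\in\mathcal M$ and every $\Pi$ with $|\Pi|\ge N/4$.*

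**(b)** *There is a collection $\mathcal C$ of at most $N2^d$ sets, each of size $N/2+1$, such that for every surrogate and every $n\le d-8$, SOPS has regret one with probability at least $3/4$ for some $M\in\mathcal M$ and $\Pi\in\mathcal C$.*

**Proof** Draw $2^d$ independent uniform vectors from $\{-1,1\}^{N/2}$, and append to each its negation. By Hoeffding's inequality, two of the resulting vectors have $|\langle\sigma,\sigma'\rangle|>N/32$ with probability at most $2e^{-N/4096}$. Since $4^de^{-N/4096}<1$, we can fix an outcome in which no pair does. Let $\mathcal M$ have the reward functions $r=(1+\sigma)/2$. Each rewards exactly $N/2$ policies.

We use the standard argument for the Johnson bound (see Guruswami, 2004). Suppose that $A\subseteq X$ and $\theta>0$ satisfy $\theta^2|A|\ge N/16$. Suppose also that $p$ of our vectors have inner products with $\mathbf 1_A$ that share a sign and have magnitude at least $\theta|A|$. By the Cauchy–Schwarz inequality,
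$$\frac{p^2N}{16}\le p^2\theta^2|A|\le\Big\|\sum_{i=1}^p\sigma_i\Big\|_2^2\le pN+\frac{p^2N}{32},\qquad\text{so }p\le32. \tag{2}$$

For **(a)**, call $r$ *sparse* if it rewards at most a quarter of $\Pi$. By (2) with $A=\Pi$ and $\theta=1/2$, at most 32 reward functions are sparse. If the data show a member of $\Pi$ earning reward one, the algorithm returns it. Otherwise it takes any sparse reward function consistent with the data and returns a maximizer of that function over $\Pi$. If there is no such function, it returns an arbitrary member of $\Pi$.

If the true $r$ is not sparse, it rewards more than $N/16$ members of $\Pi$, so the failure probability is at most $(15/16)^n$. If it is sparse, failure requires another sparse function to be consistent with the data. Two reward functions agree on at most a fraction $33/64$ of $X$, so this has probability at most $31(33/64)^n$.

For **(b)**, let $\mathcal C$ consist of the sets $r^{-1}(0)\cup\{a\}$ with $r(a)=1$. Draw the true $r$ uniformly, and then draw $a$ uniformly from $r^{-1}(1)$. Condition on the logged actions and the surrogate's internal randomness, which are independent of $(r,a)$.

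The observed rewards can take at most $2^n$ values, so at most $2^n$ rankings are possible. By (2) with $\theta=1$, at most 32 reward functions reward all of the first $N/16$ policies of a given ranking. Hence the true $r$ rewards all of the first $N/16$ policies of the actual ranking with probability at most $32\cdot2^{n-d}\le1/8$.

Outside this event, SOPS can return $a$ only if $a$ is among the first $N/16$ policies. Given $r$, the ranking is independent of $a$, so this has probability at most $(N/16)/(N/2)=1/8$. SOPS therefore returns a policy of value zero with probability at least $3/4$ on average over $(r,a)$, and so also for some fixed $(r,a)$. ∎

Taking $d=\lfloor N/6000\rfloor$ gives the bound of $\Omega(2^L)$ episodes. This order is attained by the surrogate that ranks first the policies seen to earn a reward. Also, for $d\ge L$ and $n=d-8$, we have $|\mathcal C|\le4^d$, while the algorithm in (a) has zero regret except with probability $e^{-\Omega(d)}$. This proves the claim about $|\mathcal C|^{o(1)}$ in Section 7.

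**Theorem 2 (Cost in regret).** *Let $k\ge2$, $h\ge1$ and $N$ be integers with $4hk^2\le N\le2^L$, and let $0<\epsilon\le1/k$. There are a set $X$ of $N$ policies, a set $\mathcal M$ of tree MDPs, and a collection $\mathcal C$ of sets of size $(4h+1)k-1$ with the following properties.*

**(a)** *Every $\Pi\in\mathcal C$ has a fixed lottery with regret at most $\epsilon$ in every $M\in\mathcal M$.*

**(b)** *For any $h$ surrogates and any $n\le2^L/(4k)$, there are $M\in\mathcal M$ and $\Pi\in\mathcal C$ for which, with probability at least $1/2$, all $h$ versions of SOPS have regret $k\epsilon$.*

**Proof** Let $X$ be any $N$ action sequences, and let $m=4hk$. Arrange $km$ members of $X$ in a grid with $m$ columns of size $k$. A *transversal* is a set with one policy from each column. For each transversal $Z$, let $M_Z$ give reward $k\epsilon$ to grid policies outside $Z$, and zero to all other action sequences. Let $\mathcal C$ consist of all unions of a column and a transversal. The uniform lottery on the column has regret $\epsilon$ in every $M_Z$, which proves **(a)**.

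For **(b)**, draw a column $T$ and a transversal $Z$ independently and uniformly. Use the environment $M_Z$ and the feasible set $T\cup Z$. Call a column *visited* if it contains a logged action sequence. Then $T$ is visited with probability at most $nk/2^L\le1/4$.

Condition on the logged actions, the surrogates' randomness, and the members of $Z$ in visited columns. This fixes all $h$ rankings, while $T$ and the other members of $Z$ remain independent and uniform. For one ranking, list the policies of the unvisited columns in ranked order as $x_1,x_2,\dots$.

If $T$ is unvisited and SOPS returns a policy of positive value, then for some $i$ we have $x_i\in T$ and $x_1,\dots,x_i\notin Z$. If $c_j$ of these $i$ policies lie in column $j$, this event has probability
$$\frac1m\prod_j\Big(1-\frac{c_j}k\Big)\le\frac1m\Big(1-\frac1k\Big)^i.$$
Summing over $i$ and over the $h$ rankings gives at most $hk/m=1/4$. All $h$ outputs thus have value zero with probability at least $1/2$ on average over $(T,Z)$, and so also for some fixed $(T,Z)$. ∎

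Given $N\ge16$ and $\kappa\ge10$, take $h=1$ and $k=\lfloor\min\{\sqrt N/2,\kappa/5\}\rfloor$. The feasible sets then have size at most $\kappa$, and SOPS has expected regret $\Omega(\epsilon\min\{\kappa,\sqrt N\})$. Since $L$ can be arbitrarily large, no amount of data that depends only on $N$, $|\mathcal C|$ and $\epsilon$ removes this gap.

### A.3 Splitting Blocks of Policies

From now on $N\ge3$. Given lotteries $(q_\Pi)_{\Pi\in\mathcal C}$, define
$$K:=\{u\in\mathbb R^X:\operatorname{reg}_u(q_\Pi,\Pi)\le1\text{ for all }\Pi\in\mathcal C\}.$$
This is a polyhedron that contains zero and is invariant under adding constants. Let
$$\rho(x,y):=\sup_{u\in K}\big(u(x)-u(y)\big),\qquad\operatorname{diam}(S):=\max_{x,y\in S}\rho(x,y).$$

We build a ranking by refining an ordered partition of $X$ into blocks. When a block is split, its parts take its place in the order.

For the analysis, fix $\Pi\in\mathcal C$ and write $q=q_\Pi$ and $g_u(a)=\max_\Pi u-u(a)$. For $u\in K$ we have $\sum_aq(a)g_u(a)\le1$, and in particular $g_u(a)\le1/q(a)$. An *atom* of $q$ is a nonzero probability $q(a)$.

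The *leading block* is the first block that meets $\Pi$. Leading blocks only shrink, and each contains the policy $\hat\pi$ that ends up first among $\Pi$. If a leading block $S$ has $q(S)>0$ and $v\in K$, then some $a\in S\cap\Pi$ has $g_v(a)\le1/q(S)$. Therefore
$$g_v(\hat\pi)\le\operatorname{diam}(S)+1/q(S). \tag{3}$$

**Definition 3 (Splitting).** *For $\Delta,s>0$, let $\eta=(\ln N)/\Delta$. The procedure $\operatorname{Split}(\Delta,s)$ runs while some block $B$ and some $u\in K$ satisfy*
$$|\{x\in B:u(x)<\max\nolimits_Bu-2\Delta\}|\ge s.$$
*Each iteration makes one cut:*

1. *Choose such a pair $(B,u)$ by a fixed rule, and shift $u$ so that $\max_Bu=0$. Let $\mu$ be a median of $u$ on $B$.*
2. *Draw $\xi\in(0,\Delta)$ with density proportional to $e^{-\eta\xi}$.*
3. *If $\mu\le-\Delta$, set $t=-\xi$ (an upper cut). Otherwise set $t=-2\Delta+\xi$ (a lower cut).*
4. *Replace $B$ by $B^+=\{x\in B:u(x)\ge t\}$, followed by $B^-=B\setminus B^+$.*

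Since $-2\Delta<t<0$, both parts are nonempty and $|B^-|\ge s$. There are thus at most $N-1$ cuts. An upper cut has $t>\mu$, so $|B^+|\le|B|/2$. A lower cut has $t<\mu$, so $|B^-|\le|B|/2$.

**Lemma 1 (Mass lost by splitting).** *Run $\operatorname{Split}(\Delta,s)$ from any ordered partition, and let $S$ and $S'$ be the initial and final leading blocks. There is a random variable $Y\ge0$ with $\mathbf E[Y]\le5\eta\ln N$ such that*
$$q(S)-q(S')\le Y+\frac\eta s\big(|S|-|S'|\big).$$
*The last term can be omitted if every atom of $q$ is at least $\eta$.*

**Proof** Consider one cut of the current leading block $B$. Let $z=\max_{\Pi\cap B}u$, and let $\ell(a)=z-u(a)\le g_u(a)$ for $a\in\Pi\cap B$. Such a policy leaves the leading block exactly when $u(a)<t\le z$.

The policies with $\ell(a)>1/\eta$ have total mass at most $\eta$. They have mass zero if every atom is at least $\eta$. Any cut that loses mass removes $B^-$, and hence at least $s$ policies, from the leading block. The last term therefore accounts for all losses of this kind. Let $Y$ be the total mass of the other losses.

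Define $G(w)=\Pr(\xi>w)+1/(N-1)$. This continuous function equals $Ne^{-\eta w}/(N-1)$ on $[0,\Delta]$ and is constant on either side of that interval. So $\ln G$ is $\eta$-Lipschitz. Because $e^y\le1+2y$ on $[0,1]$,
$$|G(w')-G(w)|\le2\eta|w'-w|\,G(w)\qquad\text{whenever }|w'-w|\le1/\eta. \tag{4}$$

Set $w=-z$ for an upper cut and $w=z+2\Delta$ for a lower cut. Losing $a$ requires $\xi$ to fall in an interval of length $\ell(a)$ that has $w$ as an endpoint. By (4), the conditional expectation of this cut's contribution to $Y$ is at most
$$2\eta\,G(w)\sum_{a\in\Pi\cap B}q(a)\ell(a)\le2\eta\Big(\Pr(\xi>w)+\frac1{N-1}\Big).$$

If $\xi>w$, the leading block becomes $B^+$ in an upper cut and $B^-$ in a lower cut. In both cases its size is at least halved, which can happen at most $\log_2N$ times. Summing over at most $N-1$ cuts gives $\mathbf E[Y]\le2\eta(\log_2N+1)\le5\eta\ln N$. ∎

### A.4 Primary Theoretical Result

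**Theorem 3 (One ranking for all feasible sets).** *There is an absolute constant $C$ with the following property. Let $|X|=N\ge3$, and let $(q_\Pi)_{\Pi\in\mathcal C}$ be any lotteries on feasible sets of size at most $\kappa\le N$. There is a random ranking of $X$, depending only on these sets and lotteries, such that for every $v\in\mathbb R^X$ and every $\Pi\in\mathcal C$, the first member $\hat\pi$ of $\Pi$ satisfies*
$$\mathbf E\big[\max\nolimits_\Pi v-v(\hat\pi)\big]\le C\,\Gamma\max_{\Pi'\in\mathcal C}\operatorname{reg}_v(q_{\Pi'},\Pi'),$$
*where $\Gamma=\min\{\sqrt N\ln^{3/2}N,\ \kappa\ln N+\ln^3N\}$.*

**Proof** We first prove the bound with $\sqrt N\ln^{3/2}N$. Set
$$\tau=\sqrt{N\ln N},\qquad\alpha=\tau\ln N=\sqrt N\ln^{3/2}N,\qquad\Phi=4N\ln N\ge\alpha.$$

**Normalization.** In each lottery, the atoms smaller than $1/(3N)$ have total mass less than $1/3$. So either the atoms in $[1/(3N),1/\tau)$ or those in $[1/\tau,1]$ have total mass at least $1/3$. Condition the lottery on such a group. This multiplies its regret by at most three, for every $v$.

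Every atom is now at least $1/(3N)$. Moreover, each lottery is either *spread*, with all atoms at most $3/\tau$, or *concentrated*, with all atoms at least $1/\tau$. Define $K$ using these new lotteries. By rescaling $v$, it suffices to construct a ranking with $\mathbf E[g_v(\hat\pi)]=O(\alpha)$ for all $v\in K$ and all $\Pi\in\mathcal C$.

**Construction.** The ranking is built in four stages.

*Stage 0.* Draw an arc $a\to b$ whenever some $\Pi\in\mathcal C$ has $q_\Pi(a)>0$ and $b\in\Pi$. The initial blocks are the strongly connected components, ordered so that no arc points to an earlier block.

*Stage 1.* Let $J=O(\ln N)$ be the least positive integer with $2^{J+1}\alpha\ge3N^2$, and let $\Delta_j=2^{J-j}\alpha$. For $j=1,\dots,J$, run $\operatorname{Split}(\Delta_j,\Phi/\Delta_j)$.

*Stage 2.* Treat each block $S$ separately. For $x,z\in S$, choose $u_{xz}\in K$ attaining $\rho(x,z)$. It exists because this is a linear program whose value, as we show below, is finite. Define
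$$f_x(y)=\tau\ln\sum_{z\in S}\exp\Big(\frac{u_{xz}(x)-u_{xz}(y)}\tau\Big),\qquad y\in S.$$
Then $f_x(y)\ge\rho(x,y)$ and $f_x(x)\le\alpha$. Draw independent exponential variables $\zeta_x$ with mean $\tau$, and let
$$B_x=\{y\in S:f_x(y)\le\alpha+\zeta_x\}.$$
Note that $x\in B_x$. Independently draw a uniformly random order $x_1,x_2,\dots$ of $S$. Replace $S$ by the sets $B_{x_i}\setminus\bigcup_{j<i}B_{x_j}$ in this order, omitting empty sets.

*Stage 3.* Run $\operatorname{Split}(\alpha,1)$, and then order each block arbitrarily.

For the rest of the argument, fix $\Pi\in\mathcal C$ and $v\in K$.

**Analysis of Stages 0 and 1.** Let $S_0$ be the leading block after Stage 0, and let $S_j$ be the leading block after round $j$ of Stage 1. Every arc $a\to b$ has $u(b)-u(a)\le3N$ for all $u\in K$. Each initial block therefore has diameter at most $3N^2\le2\Delta_0$. Each policy in the support of $q$ has arcs to all of $\Pi$, so $q(S_0)=1$.

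The stopping condition of round $j$ passes to subsets. For every nonempty $S\subseteq S_j$ and every $u\in K$,
$$|\{x\in S:u(x)<\max\nolimits_Su-2\Delta_j\}|<\Phi/\Delta_j. \tag{5}$$
In particular, $\operatorname{diam}(S_i)\le2\Delta_i$ whenever $i=0$ or $\Delta_i\ge\Phi$. Using the largest such $i\le j$ gives
$$\operatorname{diam}(S_j)\le4\max\{\Delta_j,\Phi\}\qquad(0\le j\le J). \tag{6}$$

Let $Y_j$ be the variable from Lemma 1 for round $j$. In every round $\eta/s=1/(4N)$, so
$$q(S_j)\ge3/4-(Y_1+\dots+Y_j).$$
Say that round $j$ *fails* if it is the first with $Y_1+\dots+Y_j>1/4$. By Markov's inequality,
$$\Pr(\text{round }j\text{ fails})\le4\sum_{i\le j}\frac{5\ln^2N}{\Delta_i}\le\frac{40\ln^2N}{\Delta_j}. \tag{7}$$
If round $j$ fails, then $q(S_{j-1})\ge1/2$, so (3) and (6) give $g_v(\hat\pi)\le8\Delta_j+4\Phi+2$. The contribution of all failures to the expected regret is at most
$$\sum_{j=1}^J\frac{40\ln^2N}{\Delta_j}(8\Delta_j+4\Phi+2)=O\Big(\ln^3N+\frac{N\ln^3N}\alpha\Big)=O(\alpha).$$

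Now condition on an outcome of Stage 1 with no failure, and write $S=S_J$. We have $q(S)\ge1/2$ and $\operatorname{diam}(S)\le4\Phi$. Let
$$A=\{x\in S:B_x\cap\Pi\ne\emptyset\}\supseteq\Pi\cap S,$$
and let $x^\star$ be the first member of $A$ in the random order of Stage 2. The leading block $S'$ after Stage 2 satisfies $S'\cap\Pi=B_{x^\star}\cap\Pi$.

**Case 1: $q$ is spread.** Let $\delta(x)=\max_Sv-v(x)$, which is at most $2\Delta_0$ on $S$. Summing a geometric series shows that
$$\delta(x)\le2\alpha+\sum_{j=1}^J2\Delta_j\mathbf 1\{\delta(x)>2\Delta_j\}.$$
By (5), the average of $\delta$ over $A$ is at most $2\alpha+2J\Phi/|A|$. Since $q(S)\ge1/2$ and all atoms are at most $3/\tau$, we have $|A|\ge\tau/6$. Given the variables $\zeta_x$, the policy $x^\star$ is uniform on $A$. Therefore
$$\begin{aligned}
\mathbf E[g_v(\hat\pi)]&\overset{(a)}\le2+\mathbf E[\delta(x^\star)]+\mathbf E[v(x^\star)-v(\hat\pi)]\\
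&\overset{(b)}\le2+2\alpha+\frac{12J\Phi}\tau+\alpha+\mathbf E\big[\max\nolimits_x\zeta_x\big]\overset{(c)}=O(\alpha).
\end{aligned}$$
Here **(a)** holds because $q(S)\ge1/2$ implies $\max_\Pi v\le\max_Sv+2$. Step **(b)** uses $\hat\pi\in B_{x^\star}$ and $v(x^\star)-v(\hat\pi)\le f_{x^\star}(\hat\pi)$. Step **(c)** uses $\mathbf E[\max_x\zeta_x]\le\tau(1+\ln N)$ and $\Phi\ln N/\tau=4\alpha$.

**Case 2: $q$ is concentrated.** Fix $x\in S$, and let $b$ minimize $f_x$ over $\Pi\cap S$. Let $p$ be the distribution on $S$ with $p_z\propto\exp((u_{xz}(x)-u_{xz}(b))/\tau)$. For $a\in S$ with $q(a)>0$, we have $u_{xz}(b)-u_{xz}(a)\le g_{u_{xz}}(a)\le\tau$. Using $e^y\le1+2y$ on $[0,1]$ and $\ln(1+y)\le y$, we obtain
$$f_x(a)-f_x(b)=\tau\ln\sum_zp_z\exp\Big(\frac{u_{xz}(b)-u_{xz}(a)}\tau\Big)\le2\sum_zp_z\,g_{u_{xz}}(a).$$
The distribution $p$ does not depend on $a$, and each $u_{xz}$ is in $K$. Hence
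$$\sum_{a\in S}q(a)\big(f_x(a)-f_x(b)\big)\le2. \tag{8}$$

Condition on the random order and on $A$, and let $x=x^\star$. Whether a policy belongs to $A$ depends only on its own exponential variable. So $\zeta_x$ is conditioned only on the event $\zeta_x\ge f_x(b)-\alpha$. By memorylessness, a policy $a\in\Pi\cap S$ lies outside $B_x$ with probability at most $(f_x(a)-f_x(b))/\tau$. By (8), $\mathbf E[q(S)-q(S')]\le2/\tau$.

Stage 3 has $\eta=1/\tau$, and every atom is at least this large. By Lemma 1, this stage loses expected mass at most $5(\ln N)/\tau$. By Markov's inequality, the final leading block thus has mass at least $1/4$, except with probability at most $28(\ln N)/\tau$. Its diameter is at most $2\alpha$. Apply (3) to this block when its mass is at least $1/4$, and to $S$ otherwise:
$$\mathbf E[g_v(\hat\pi)]\le2\alpha+4+\frac{28\ln N}\tau(4\Phi+2)=O(\alpha).$$
This proves the first bound.

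**Small feasible sets.** For the second bound, return to the original lotteries and condition each on its atoms of size at least $1/(2\kappa)$. This at most doubles its regret. Define $K$ from these lotteries and run Stage 0.

Define $J$ and $\Delta_j$ as before, with $2\kappa\ln N$ in place of $\alpha$. Run $\operatorname{Split}(\Delta_j,1)$ for $j=1,\dots,J$, and then order each block arbitrarily. Now $\operatorname{diam}(S_j)\le2\Delta_j$ for every $j$. Every round has $\eta\le1/(2\kappa)$, so Lemma 1 gives $q(S_j)\ge1-(Y_1+\dots+Y_j)$.

The bound (7) still holds. By (3), a failure in round $j$ gives regret at most $4\Delta_j+2$, so failures contribute $O(\ln^3N)$ in total. If no round fails, the regret is at most $4\kappa\ln N+2$. Using whichever construction has the smaller bound proves the theorem. ∎

**Corollary 1 (Guarantee for SOPS).** *Let $\mathcal M$ be any set of MDPs or POMDPs with returns in $[0,1]$, and let $N\ge3$.*

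**(a)** *Suppose that, for each $\Pi\in\mathcal C$, some procedure maps $n$ episodes to a lottery whose regret exceeds $\epsilon$ with probability at most $\beta$ in every $M\in\mathcal M$. Then one surrogate, using the same episodes, gives SOPS expected regret at most $2C\Gamma\epsilon+|\mathcal C|\beta$ for all $M\in\mathcal M$ and $\Pi\in\mathcal C$.*

**(b)** *Suppose that, for each $\Pi\in\mathcal C$, some algorithm has expected regret at most $\epsilon\in(0,1)$ from $n$ episodes in every $M\in\mathcal M$. Then one surrogate, using $n\lceil3\epsilon^{-1}\ln(|\mathcal C|/\epsilon)\rceil$ episodes, gives SOPS expected regret at most $(4C\Gamma+1)\epsilon$ for all $M\in\mathcal M$ and $\Pi\in\mathcal C$.*

**Proof** For **(a)**, compute a lottery for every member of $\mathcal C$. Replace each by the first rational lottery, in a fixed enumeration, that is pointwise at most twice as large. This at most doubles its regret. It also leaves only countably many possible inputs to Theorem 3, so the resulting surrogate is measurable. Draw the ranking from that theorem, and score each policy by the negative of its position. With probability at least $1-|\mathcal C|\beta$, all of the rational lotteries have regret at most $2\epsilon$. Otherwise the regret of SOPS is at most one.

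For **(b)**, run each algorithm independently on $m=\lceil3\epsilon^{-1}\ln(|\mathcal C|/\epsilon)\rceil$ disjoint batches of $n$ episodes, and let $q_\Pi$ be the empirical distribution of its outputs. The regret of $q_\Pi$ is an average of $m$ independent variables in $[0,1]$, each with mean at most $\epsilon$. By the Chernoff bound, it exceeds $2\epsilon$ with probability at most $e^{-m\epsilon/3}\le\epsilon/|\mathcal C|$. The claim now follows from (a). ∎
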